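# The Running Time of Clustering Under Voronoi Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance is $(1+\alpha)$-stable to Voronoi-based approximations if all lists of $k$ centers of cost at most $(1+\alpha)\mathsf{OPT}$ split the data in the same way. Awasthi, Blum and Sheffet [ABS10a] introduced this condition and recovered the $k$-median partition in time $n^{O(1/\alpha)}$ in finite metrics. With Steiner points, their method needs $\alpha\ge1$.

We study how much faster such instances can be solved. Our lower bounds assume the randomized Exponential Time Hypothesis. In finite metrics, the exponent $O(1/\alpha)$ is optimal. In Euclidean space of unrestricted dimension, with Steiner points, a square root appears. For $2\le k\le1/\alpha$, we solve both $k$-median and $k$-means in randomized time $2^{O(\sqrt{k/\alpha}\log(1/\alpha))}\cdot\mathrm{poly}$, and we show that $2^{\Omega(\sqrt{k/\alpha})}$ is necessary. For Euclidean $k$-median with arbitrary $k$, we obtain randomized time $f(\alpha)\,n^{O(1/\sqrt\alpha)}\cdot\mathrm{poly}$, which our lower bound rules out in finite metrics.

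## 1 Introduction

An objective such as $k$-median is usually a means of finding a partition, and approximating it is useful when near-optimal solutions give the desired one. Balcan, Blum and Gupta [BBG09] turned this premise into an assumption that algorithms can exploit. Awasthi, Blum and Sheffet [ABS10a] imposed it only on *Voronoi-based* solutions, in which every point joins its nearest center. They gave an $n^{O(1/\alpha)}$ algorithm for $k$-median in finite metrics, and left open both smaller $\alpha$ with Steiner points and the $k$-means objective.

Any $(1+\alpha)$-approximation solves a stable instance, so two lines of later work apply. The first gives approximation schemes under weaker stability conditions [ABS10b, CS17, GJK19]. At accuracy $\alpha$, these raise $n$ or $k$ to a power polynomial in $1/\alpha$. For the condition that $k-1$ centers cost noticeably more than $k$, a fixed-parameter scheme in finite metrics would violate Gap-ETH [CGL+25]. That condition does not make the near-optimal partition unique.

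The second line assumes no stability. Euclidean $k$-means can be $(1+\alpha)$-approximated in time $2^{\tilde O(k/\alpha)}\cdot\mathrm{poly}$ [FMS07], and $k$-median in time $2^{\tilde O(k/\alpha^2)}\cdot\mathrm{poly}$ (see [KM26]). Building on [CKSS26], Karthik and Minzer [KM26] rule out the exponent $(k/\alpha)^{1-\Omega(1)}$ under Almost ETH. Their theorem takes $k$ somewhat larger than $1/\alpha$, and they report an extension without this restriction. We ask how much time Voronoi stability saves.

### 1.1 Our Results

The table lists the bounds, without polynomial factors. Our algorithms are randomized, and the lower bounds assume randomized ETH.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Finite metrics, $k$-median | $n^{O(1/\alpha)}$ [ABS10a] | $n^{\Omega(1/\alpha)}$ (Theorem 5) |
| Euclidean, both objectives, $2\le k\le 1/\alpha$ | $2^{O(\sqrt{k/\alpha}\log(1/\alpha))}$ (Theorem 12) | $2^{\Omega(\sqrt{k/\alpha})}$ (Theorem 9) |

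For Euclidean $k$-median with any number of clusters, Theorem 17 reduces the exponent of $n$ to $O(1/\sqrt\alpha)$. We do not prove that this last exponent is optimal.

The square root has a geometric source. Moving an optimal Euclidean center changes the cost only to second order, so stability creates a margin of order $\sqrt\alpha$. We locate a center to within this margin by averaging about $1/\sqrt\alpha$ points and then making about as many perceptron updates. The two steps are Maurey's argument [Pis81] and Novikoff's [Nov62], and composing such bounds is familiar from the theory of covering numbers. Other borrowed tools are credited where they appear.

## 2 Notation and Preliminaries

The input is a multiset $S$ of $n$ points, an integer $k\ge2$, and $\alpha\in(0,1]$. A *solution* is a list $X$ of $k$ centers. In a finite metric, centers are data points. In Euclidean space, the data have rational coordinates, the dimension is part of the input, and centers are arbitrary.

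Write $\mathrm{cost}(P,X)=\sum_{x\in P}d(x,X)^z$ and $\mathrm{cost}(X)=\mathrm{cost}(S,X)$, where $z=1$ for $k$-median and $z=2$ for $k$-means. We assume that the optimal cost $\mathsf{OPT}$ is positive. By $\mathrm{poly}$ we mean a polynomial in the input length. Randomized algorithms succeed with probability at least $2/3$.

**Definition 1** *An instance is* $(1+\alpha)$-stable *if there is a partition into nonempty sets $C_1,\dots,C_k$, the* target*, that is induced by every nearest-center assignment of every solution of cost at most $(1+\alpha)\mathsf{OPT}$.*

We fix optimal centers $c_i$ and put $\mathsf{OPT}_i=\mathrm{cost}(C_i,c_i)$. Randomized ETH states that, for some $\gamma>0$, no randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$. Call a 3-CNF formula *simple* if it has exactly one satisfying assignment and each variable occurs in one, two or three clauses.

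**Fact 2** *Under randomized ETH, there is $\delta_0>0$ such that no randomized algorithm finds the satisfying assignment of every simple formula with $m$ clauses in time $O(2^{\delta_0m})$.*

**Proof:** The hypothesis implies its own restriction to formulas with at most one satisfying assignment [CIKP08]. For any $\gamma>0$, sparsification [IPZ01] rewrites such a formula in time $2^{\gamma\nu}\mathrm{poly}$ as a disjunction of $2^{\gamma\nu}$ 3-CNF formulas on the same variables, each with $O_\gamma(\nu)$ clauses. Each has at most one solution. Finally, replace the occurrences of each variable by copies joined in a cycle of implications. ■

Call a point $g$ *good* for $C_i$ if $\mathrm{cost}(C_i,g)\le\mathsf{OPT}_i+\alpha\mathsf{OPT}/2$. The next fact adapts the center-moving arguments of [ABS10a]. Parts (a) and (b) also hold for weighted points.

**Fact 3** *In a $(1+\alpha)$-stable Euclidean instance:*

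*(a) If $g_i$ and $g_j$ are good for distinct clusters $C_i$ and $C_j$, then every $x\in C_i$ is strictly closer to $g_i$ than to $g_j$. In particular, no point is good for two clusters.*

*(b) A solution of cost at most $(1+\alpha/2)\mathsf{OPT}$ consists of one good center for each cluster.*

*(c) For $k$-median, if $x\in C_j$ and $y\in S\setminus C_j$, then $\|x-y\|>\alpha\mathsf{OPT}/(4|C_j|)$.*

**Proof:** A $(1+\alpha)$-approximate solution has no ties, since moving a tied point into another nonempty cluster would change the partition. Slide $c_i$ to $g_i$ and $c_j$ to $g_j$ along segments. By convexity the cost stays at most $(1+\alpha)\mathsf{OPT}$, so no point changes its nearest center. This gives (a).

For (b), each center serves one target cluster $C_i$ at cost at least $\mathsf{OPT}_i$, and the excesses sum to at most $\alpha\mathsf{OPT}/2$.

For (c), let $y\in C_i$ and move $c_j$ directly away from $x$ by $\rho=\alpha\mathsf{OPT}/(2|C_j|)$. It remains good, so $\|x-c_j\|+\rho<\|x-c_i\|$. Adding $\|y-c_i\|<\|y-c_j\|$ gives $\rho<2\|x-y\|$. ■

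## 3 A Lower Bound for Finite Metrics

We spread a formula over $k$ centers so that any wrong choice raises the cost by an $\Omega(1/k)$ fraction. The tools are the polynomial consistency check from verifiable secret sharing [BGW88] and a covering gadget in the style of Feige [Fei98].

Fix an integer $s$, let $k=2s$, and take a simple formula with $m$ clauses. Place its variables and clauses independently at random in $s$ groups. There are at most $3m$ variable–clause incidences, and each shares an endpoint with at most four others. By Chebyshev's inequality, with probability tending to 1, at most $b=\lceil7m/s^2\rceil$ incidences join any two groups or lie within any one group.

Let $\mathbb F$ be the field with $q=2^b$ elements, and identify $1,\dots,k$ with distinct elements of it. In a symmetric $s\times s$ matrix over $\mathbb F$, reserve one bit of entry $(i,j)$ for each incidence joining groups $i$ and $j$. Row $i$ is *legal* if:

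- its unreserved bits are zero;
- the bits at each variable of group $i$ agree; and
- the bits at each clause of group $i$ satisfy that clause.

Exactly one symmetric matrix has all its rows legal, and it encodes the satisfying assignment.

For $i\le s$, let $\mathcal F_i$ consist of the polynomials $f$ of degree less than $s$ for which $(f(1),\dots,f(s))$ is a legal row $i$. For $s<i\le k$, let $\mathcal F_i$ contain all polynomials of degree less than $s$. In a tuple $(f_i)\in\prod_i\mathcal F_i$, a pair $\{i,j\}$ is a *conflict* if $f_i(j)\ne f_j(i)$.

**Lemma 4** *Exactly one tuple has no conflicts. Every other tuple has more than $s/2$.*

**Proof:** Interpolate the legal matrix by a symmetric polynomial $Q$ of degree less than $s$ in each variable. The tuple $f_i=Q(i,\cdot)$ has no conflicts.

Conversely, suppose a tuple has at most $s/2$ conflicts. Some set $J$ of $s$ indices takes part in none. Interpolate $Q'$ with $Q'(j,\cdot)=f_j$ for $j\in J$. It is symmetric on $J\times J$, and hence symmetric. For all $i$ and all $j\in J$, we have $f_i(j)=f_j(i)=Q'(i,j)$, so $f_i=Q'(i,\cdot)$. The values of $Q'$ on $\{1,\dots,s\}^2$ therefore form the legal matrix, and $Q'=Q$. ■

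**Theorem 5** *Assume randomized ETH. There is $\delta>0$ such that, for every sufficiently small fixed $\alpha$, no randomized $O(n^{\delta/\alpha})$-time algorithm finds the target of all $(1+\alpha)$-stable $k$-median instances in finite metrics.*

**Proof:** Let $s=\lfloor1/(64\alpha)\rfloor$ and $R=2q^s$. Build a graph with three kinds of vertices.

- For each $i$ there is a clique of *facilities* $(i,f)$, $f\in\mathcal F_i$.
- For each $i$ there are $kR$ *private* vertices, adjacent to all facilities of index $i$.
- For each $i<j$ there are $R$ *pair* vertices, labeled by the $\mathbb F_2$-affine maps $h:\mathbb F\to\mathbb F_2$, with all maps used equally often. Such a vertex is adjacent to $(i,f)$ if $h(f(j))=0$, and to $(j,g)$ if $h(g(i))=1$.

Adjacent vertices are at distance 1, and other distinct vertices are at distance 2. There are $n\le2k^2R$ points. The conflict-free tuple has cost $n-k$, which is optimal, and it gives every point a unique nearest center.

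Consider any other solution. If it has no facility of some index, then at least $kR-k$ private vertices pay 2. Otherwise it is a tuple with more than $k/4$ conflicts. Random affine maps are pairwise independent, so each conflict makes $R/4$ pair vertices pay 2. In both cases the cost exceeds $\mathsf{OPT}+kR/16\ge(1+\alpha)\mathsf{OPT}$.

The instance is thus stable, and the best centers of its target clusters reveal the assignment. Since $n=O_s(2^{7m/s})$, constructing and solving it would take time $2^{O((\alpha+\delta)m)}$. For small $\alpha$ and $\delta$ this contradicts Fact 2. ■

## 4 A Lower Bound for Euclidean Spaces

Let a simple formula with $m$ clauses and an integer $2\le k\le m$ be given. We construct a stable instance with $\alpha=\Theta(k/m^2)$. As in [CKSS26, KM26], colors divide the hard problem among the clusters. Stability requires more, since the reduction must detect a single violated constraint and a single misassigned point. All implied constants in this section are absolute.

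### 4.1 A Coloring Problem

First express the formula by equations of the form $\sum_{v\in e}\xi_v=1$ in 0/1 unknowns. Use one unknown per literal and one per satisfying local assignment of each clause. Require one literal per variable and one local assignment per clause. For each variable in a clause, require that its negative literal and the local assignments setting it to true sum to 1. This system has a unique solution. It has $O(m)$ equations, each of size $O(1)$, and each unknown occurs $O(1)$ times.

Group the colors $1,\dots,k$ into pairs $(2p-1,2p)$, leaving one over if $k$ is odd. Distribute the equations evenly among the pairs. If the equations containing an unknown use the distinct pairs $p_1,\dots,p_r$, give that unknown its own directed cycle
$$2p_1-1\to2p_1\to2p_2-1\to\cdots\to2p_r\to2p_1-1.$$
Each arc $a$ yields two *items* $x_a,x'_a$. A *demand* prescribes the multiset of colors that a set of items must receive. We use three kinds.

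- *Twin demands:* $x_a$ and $x'_a$ receive the two ends of $a$.
- *Cycle demands:* the items $x_a$ of a cycle receive each of its colors once.
- *Equation demands:* for an equation $e$ placed at pair $p$, take the item $x_a$ of the arc $2p-1\to2p$ from each unknown of $e$. One of these receives $2p-1$ and the others receive $2p$.

The first two kinds force the items $x_a$ of a cycle to take all tails or all heads. Reading tails as $\xi_v=1$, we see that exactly one coloring meets all demands.

Choose an integer $N=\Theta(m/k)$ that is at least twice the number of demands naming any one color. Items have weight 1. For each color $i$, add a *hub* of that color, whose weight is $N$ minus the number of twin demands naming $i$. Let $I$ be the set of items and hubs, with weights $w_x$. The classes $P^*_1,\dots,P^*_k$ of the valid coloring each have weight $N$.

Define a matrix $B$ with one row per demand and one column per element of $I$. A row has entry 1 at each of its items. At hub $i$ it has minus the prescribed multiplicity of color $i$. For $P\subseteq I$, let $\ell(P)=\|B\mathbf 1_P\|^2$. Call $P$ *exact* if $\ell(P)=0$ and $w(P)=N$.

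**Fact 6** *(a) For some rational constant $\theta\in(0,1)$, the matrix $\mathrm{diag}(w)-\theta B^TB$ is positive semidefinite. (b) If $P$ contains $j$ hubs, then $|w(P)-jN|\le\ell(P)$. (c) The sets $P^*_i$ form the only partition of $I$ into exact sets.*

**Proof:** Each row has $O(1)$ nonzero entries, all bounded, and column $x$ has $O(w_x)$ nonzero entries. Cauchy–Schwarz gives (a). The twin coordinates of the integer vector $B\mathbf 1_P$ sum to $w(P)-jN$, which gives (b). An exact set therefore has one hub, and $\ell(P)=0$ says that it contains the right number of items of that color from every demand. This gives (c). ■

### 4.2 An Idealized Objective

Choose vectors $p_x$ such that the vectors $w_xp_x$ have Gram matrix $\mathrm{diag}(w)-\theta B^TB$. The Gram matrix of the vectors $\sqrt{w_x}\,p_x$ is at most the identity, so
$$\|p_x\|\le1\quad\text{and}\quad\sum_xw_x\langle p_x,c\rangle^2\le\|c\|^2\ \text{ for all }c.\tag{1}$$
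The weighted centroid $\mu$ of a nonempty set $P$ satisfies
$$\|\mu\|^2=1/w(P)-\theta\ell(P)/w(P)^2.\tag{2}$$

Put $u_x(c)=\|c\|^2-2\langle p_x,c\rangle+1/N$. If $P$ is exact, then $\langle p_x,\mu\rangle=\mathbf 1_P(x)/N$. Thus $u_x(\mu)$ equals $0$ on $P$ and $2/N$ elsewhere. Let $\mu_i^*$ be the centroid of $P_i^*$. For a list $g_1,\dots,g_k$, define
$$u_x=\min_iu_x(g_i),\qquad E=\sum_xw_xu_x.$$

**Lemma 7** *We have $E\ge0$. Moreover:*

*(a) If $E<\theta/(3N)$, then after renaming, $\|g_i-\mu_i^*\|^2\le E/N$ for all $i$.*

*(b) If all $\|g_i\|\le2$, then $\sum_xw_xu_x^2\le K_0E$ for a constant $K_0$.*

**Proof:** Partition $I$ into sets $P_i$ by the index attaining the minimum. Let $\omega_i$ and $\mu_i$ be the weight and centroid of $P_i$. Put $\Delta_i=\|g_i-\mu_i\|$ and $e_i=\theta\ell(P_i)/\omega_i$. For empty $P_i$, put $\Delta_i=0$ and $e_i=1$. By (2) and $\sum_i\omega_i=kN$,
$$E=\sum_i(\omega_i\Delta_i^2+e_i).\tag{3}$$

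If $\omega_i<N$, then $e_i\ge\theta(N-\omega_i)/N$. Indeed, by Fact 6(b), a set without hubs has $e_i\ge\theta$, and a set with a hub has $\ell(P_i)\ge N-\omega_i$. The weights average to $N$, so
$$\sum_i|\omega_i-N|\le2NE/\theta.\tag{4}$$
An inexact set has $|\omega_i-N|\ge1$ or $e_i\ge\theta/N$. Hence the number $b$ of inexact sets is at most $3NE/\theta$. Under the hypothesis of (a) we get $b=0$, and (a) follows from Fact 6(c) and (3).

For (b), note that $|u_x(g_i)-u_x(\mu_i)|\le5\Delta_i$. By (3), it suffices to show that $\sum_i\sum_{x\in P_i}w_xu_x(\mu_i)^2=O(E)$. Exact sets contribute zero. By (1) and (2), any other nonempty set contributes at most
$$3\left(\omega_i\|\mu_i\|^4+4\|\mu_i\|^2+\omega_i/N^2\right)\le15/\omega_i+3\omega_i/N^2.$$
By (4), the terms $\omega_i/N^2$ sum to at most $b/N+O(E)=O(E)$. The terms $1/\omega_i$ with $\omega_i\ge N$ sum to at most $b/N$. If $0<\omega_i<N$, then $\ell(P_i)\ge1$ by Fact 6(b), so $1/\omega_i\le e_i/\theta$. ■

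### 4.3 The Clustering Instance

Long private coordinates make $k$-median resemble $k$-means, a device also used in [KM26]. Lemma 7(b) lets us keep their length constant, which preserves the order of $\alpha$.

Fix a constant integer $K\ge2$ with $K^2\ge2K_0$. For a small rational constant $\lambda>0$, let
$$\alpha=\lambda/(kN^2),\qquad M=\lceil(kN)^3/\lambda^2\rceil.$$
Replace each $x\in I$ by $Mw_x$ points $y=p_x+\kappa_xf_y$. Here the vectors $f_y$ are orthonormal and orthogonal to all the vectors $p_x$, and $\kappa_x^2=K^2+1/N-\|p_x\|^2$. There are $n=MkN$ points.

Rational coordinates can be found in polynomial time. Use a rational $LDL^T$ factorization for the $p_x$, and a separate block of coordinates for each $\kappa_xf_y$. No square roots are needed, since the binary expansion of $ab$ expresses a positive rational $a/b=ab/b^2$ as a sum of $O(\log(2ab))$ rational squares.

**Lemma 8** *For small enough $\lambda$, this instance is $(1+\alpha)$-stable for both objectives. Its target clusters consist of the copies of the sets $P_i^*$.*

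**Proof:** For a copy $y$ of $x$,
$$\|y-c\|^2=K^2+u_x(c)-2\kappa_x\langle f_y,c\rangle.\tag{5}$$
So $y$ is at distance $K$ from the centroid $\mu_i^*$ of its class. It is at distance $\sqrt{K^2+2/N}\ge K+1/(2KN)$ from the other centroids. In particular, $\mathsf{OPT}\le nK^z$.

Take any solution $X$. We have $K^2+u_x(c)\ge\max\{1,\|c\|^2/4\}\ge\|c\|/2$ and $\kappa_x\le2K$. For $c\in X$, the last term of (5) is therefore at most an $\epsilon_y$ fraction of $K^2+u_x(c)$ in absolute value, where
$$\epsilon_y=8K\sum_{c\in X,\ c\ne0}|\langle f_y,c\rangle|/\|c\|.$$
Orthonormality gives $\sum_y\epsilon_y\le8Kk\sqrt n$.

Replace each center of norm greater than 2 by the origin. This only decreases $u_x(c)$. Define $u_x$ and $E$ from the resulting list. Then $-1\le u_x\le9$, and
$$d(y,X)^z\ge(1-\epsilon_y)(K^2+u_x)^{z/2}.$$
Sum over $y$. For $z=1$, use $\sqrt{K^2+u}\ge K+u/(2K)-u^2/(2K^3)$ and Lemma 7(b). For either objective we get
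$$\mathrm{cost}(X)\ge nK^z+ME/(4K)-O(k\sqrt n).$$

If $\mathrm{cost}(X)\le(1+\alpha)\mathsf{OPT}$, it follows that
$$E=O\big(\alpha kN+k\sqrt{kN/M}\big)=O(\lambda/N).$$
For small $\lambda$, Lemma 7(a) puts each center at distance less than $1/(4KN)$ from its own $\mu_i^*$. Since $\|\mu_i^*\|=1/\sqrt N$, no center was replaced by the origin. The distances computed after (5) now show that every point has a unique nearest center, that of its class. ■

**Theorem 9** *Assume randomized ETH. There is an absolute constant $\delta>0$ such that, for each of $k$-median and $k$-means, no randomized algorithm finds the target of all $(1+\alpha)$-stable Euclidean instances in time $2^{\delta\sqrt{k/\alpha}}\cdot\mathrm{poly}$. This holds for each fixed $k\ge2$. It also holds for instances with $k\le1/\alpha$ and $k=\Theta(\alpha^{-\gamma})$, for each fixed $\gamma\in(0,1]$.*

**Proof:** The construction takes time polynomial in $m$, and its target reveals the satisfying assignment. Since $\sqrt{k/\alpha}=\Theta(m)$, Fact 2 applies. For the last assertion, take $k=\lceil m^{2\gamma/(1+\gamma)}\rceil$. ■

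## 5 A Nearly Matching Algorithm

From here on, the analysis is scaled so that $\mathsf{OPT}=1$. The algorithms know the scale up to a constant factor, from a constant-factor approximation [AGK+04, KMN+04]. Single centers and costs are computed to relative accuracy $\alpha/10$, which takes polynomial time by convex programming.

The first lemma shows that an optimal center is a mean, and that it can move a long way at little cost. For $k$-median it uses Weiszfeld's weights [Wei37]. By *variance* we mean the expected squared distance to the mean.

**Lemma 10** *Let $c$ be an optimal single center of a weighted set $C$, all of whose points lie within distance 2 of $c$. Let $\beta>0$ and $t=\sqrt{\mathrm{cost}(C,c)/\beta}$. There is a radius $D$, with $\min\{1,\beta/w(C)\}\le D\le1$, such that:*

*(a) moving $c$ by at most $D$ raises the cost of $C$ by at most $\beta$;*

*(b) $c$ is the mean of a distribution on $C$ with variance $\sigma^2\le(t+2)^2D^2$.*

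**Proof:** We first ignore the requirement $D\le1$ and obtain $\sigma\le tD$. For $k$-means, use the normalized weights and $D^2=\beta/w(C)$. For $k$-median, the radius $\beta/w(C)$ satisfies (a). If $c\in C$, use this radius and a point mass.

Otherwise let $r_x=\|x-c\|$ and $H=\sum_xw_x/r_x$, and give $x$ probability $w_x/(Hr_x)$. The gradient of the cost vanishes at $c$, so the mean is $c$. The variance is $\mathrm{cost}(C,c)/H$. Summing $\|x-c'\|\le(\|x-c'\|^2+r_x^2)/(2r_x)$ gives
$$\mathrm{cost}(C,c')\le\mathrm{cost}(C,c)+H\|c'-c\|^2/2.$$
Take $D=\max\{\sqrt{\beta/H},\beta/w(C)\}$.

Finally, if $D>1$, replace it by 1 and use $\sigma\le2$. ■

Given a point set $P$ and $\eta>0$, a *step* is a vector $2^j(x-y)$ of length in $(\eta/2,\eta]$, where $x,y\in P$ and $j\in\mathbb Z$. Let $Q(P,\eta,s)$ contain all points obtained by averaging $s$ points of $P$, with repetition, and adding at most $s$ steps. It has at most $|P|^{3s}$ elements.

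**Lemma 11** *Suppose $c$ is the mean of a distribution on $P$ with variance $\sigma^2$, and $s\ge\sqrt2\,\sigma/\eta$ is a positive integer. Then some $q\in Q(P,\eta,s)$ satisfies*
$$|\langle q-c,x-y\rangle|\le\eta\|x-y\|\quad\text{for all }x,y\in P.$$

**Proof:** The average of $s$ independent samples has variance $\sigma^2/s$. So we can start from an average $q$ with $\|q-c\|^2\le\sigma^2/s$. If the conclusion fails, some step $v$ has $\langle c-q,v\rangle>\eta\|v\|$. Adding it lowers $\|q-c\|^2$ by more than $2\eta\|v\|-\|v\|^2\ge\eta^2/2$. This can happen at most $2\sigma^2/(s\eta^2)\le s$ times. ■

We also use coresets [HV20]. In randomized polynomial time, one can find a weighted subset $P\subseteq S$ of size $(k/\epsilon)^{O(1)}$ that preserves the cost of every solution within a factor $1\pm\epsilon$. The algorithm is as follows.

1. Compute a coreset $P$ with $\epsilon=\alpha/10$.
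2. Enumerate positive integers $s_1,\dots,s_k$ with sum at most $69\sqrt{k/\alpha}$. For each $i$, enumerate $\eta_i$ from a sequence of ratio 2 covering $[\alpha/(120n),1]$. Also enumerate $q_i\in Q(P,\eta_i,s_i)$, $y_i\in P$ and $b_i\in\{0,\eta_i,\dots,s_i\eta_i\}$.
3. For each choice, assign every $x\in P$ to an index minimizing
$$\psi_i(x)=\max\{0,\ \|x-q_i\|^2-\|y_i-q_i\|^2+b_i^2\},$$
and compute a center for each part.
4. Take the solution that is cheapest on $P$, and output its Voronoi partition of $S$.

**Theorem 12** *For $2\le k\le1/\alpha$, this randomized algorithm finds the target of a $(1+\alpha)$-stable Euclidean $k$-median or $k$-means instance in time $2^{O(\sqrt{k/\alpha}\log(1/\alpha))}\cdot\mathrm{poly}$.*

**Proof:** Every $(1+\alpha/2)$-approximation for $P$ is a $(1+\alpha)$-approximation for $S$. Each $C_i$ meets $P$. Otherwise an optimal solution for $P$ would have an unused center, and moving it onto another center would contradict the stability of $S$. So $P$ is $(1+\alpha/2)$-stable, with target clusters $C_i\cap P$.

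In this proof, let $c_i$ denote optimal centers for $P$, of total cost $\mathsf{OPT}_P\in[0.9,1.1]$. They cost at most 2 on $S$, so every point is within distance 2 of its center. Considering very distant centers shows that $w(P)\le2n$.

Apply Lemma 10 to each $C_i\cap P$ with $\beta=\alpha\mathsf{OPT}_P/4$. This gives $D_i\in[\alpha/(10n),1]$ and $\sum_it_i^2=4/\alpha$. For $x\in C_i\cap P$ and $j\ne i$, move $c_i$ away from $x$ by $D_i$. Move $c_j$ toward $x$ by $D_j$, stopping if it reaches $x$. Fact 3(a), applied to $P$, yields
$$\|x-c_i\|+D_i<\|x-c_j\|-D_j.\tag{6}$$

Choose $\eta_i\in(D_i/12,D_i/6]$ and $s_i=\lceil17(t_i+2)\rceil$. By Cauchy–Schwarz,
$$\sum_is_i\le34\sqrt{k/\alpha}+35k\le69\sqrt{k/\alpha}.$$
Take $q_i$ from Lemma 11. Let $y_i$ be the point of $P$ nearest to $c_i$. Let $b_i$ be $\|y_i-c_i\|$ rounded down to a multiple of $\eta_i$. Then $b_i\le\sigma_i\le s_i\eta_i$, so this choice is enumerated.

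For any $x\in P$, put $r=\|x-c_i\|$. Since $\|y_i-c_i\|\le r$ and $\|x-y_i\|\le2r$,
$$|\psi_i(x)-r^2|\le2|\langle q_i-c_i,x-y_i\rangle|+2\eta_i\|y_i-c_i\|\le6\eta_ir.$$
Hence $|\sqrt{\psi_i(x)}-r|\le D_i$. By (6), Step 3 recovers the target of $P$. The solution selected in Step 4 is then a $(1+\alpha/2)$-approximation for $P$, so it induces the target of $S$.

There are $|P|^{O(\sqrt{k/\alpha})}\cdot O(\log(n/\alpha))^k$ choices. The inequality $L^k\le k!\,e^L$, with $L=\ln(n/\alpha)$, gives the stated time. ■

## 6 Handling Many Clusters

We now allow arbitrary $k$, for $k$-median. As in [CGL+25, BCF+26], we repair a constant-factor solution, sampling points by their cost. As in [BCF+26], color coding [AYZ95] helps decide which centers to delete. Lemma 11 will let us repair each cluster separately, in time $n^{O(1/\sqrt\alpha)}$.

Let $\epsilon=\lambda\alpha^2$ for a sufficiently small constant $\lambda$. Implied constants in the error bounds do not depend on $\lambda$. Put $L=1+\ln n$.

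Compute a set $A$ of $k$ distinct data points of cost $U=O(1)$. Let $a(x)$ be a point of $A$ nearest to $x$, and let $\delta_x=\|x-a(x)\|$. Put $V_a=\{x:a(x)=a\}$ and $w_a=|V_a|$. Let $Z$ consist of the points $a\in A$ with $\sum_{x\in V_a}\delta_x\le\epsilon U$, so that $|A\setminus Z|\le1/\epsilon$. The *type* of $a\in Z$ is $\lfloor\log_{1+\epsilon}w_a\rfloor$. Write $r_x$ for the distance from $x$ to the optimal solution.

Call $C_j$ *ordinary* if it contains exactly one point $a_j$ of $A$, this point lies in $Z$, and $\sum_{x\in C_j}\delta_x\le\epsilon U$. The other clusters are *special*.

**Claim 13** *There are $O(1/\epsilon)$ special clusters, and together they contain $O(1/\epsilon)$ points of $A$. Each cluster contains $O(1/\alpha)$ points of $A$. If $C_j$ is ordinary, then*
$$|C_j\triangle V_{a_j}|=O(\epsilon/\alpha)|C_j|\quad\text{and}\quad|C_j|\,\|a_j-c_j\|=O(\epsilon).$$
*In particular, $a_j$ is good for $C_j$.*

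**Proof:** By Fact 3(c), a cluster that misses $A$ contributes more than $\alpha/4$ to $U$. So there are $O(1/\alpha)$ such clusters. Since $|A|=k$, their number equals $\sum_i\max\{0,|A\cap C_i|-1\}$. Each of the other two conditions for being ordinary fails at most $1/\epsilon$ times. This proves the counts.

Each point of $C_j\triangle V_{a_j}$ has $\delta_x>\alpha/(4|C_j|)$, and these values sum to at most $2\epsilon U$. This gives the first estimate. In particular, at least three quarters of $C_j$ lies in $V_{a_j}$.

Let $\Delta=\|a_j-c_j\|$. Points of $C_j\cap V_{a_j}$ have $r_x\ge\|x-a_j\|+\Delta-2\delta_x$. The other points of $C_j$ have $r_x\ge\|x-a_j\|-\Delta$. Summing and using the optimality of $c_j$ gives $|C_j|\Delta/2\le2\epsilon U$. ■

### 6.1 Repairing One Cluster

Fix a special cluster $C_i$, and let $T^*=Z\cap C_i$.

**Claim 14** *Suppose $\mathrm{cost}(C_i,c)\le\mathsf{OPT}_i+\alpha/4$. If $e\in T^*$ has the same type as the point $a_j$ of an ordinary cluster, then $\|c-e\|<\|c-a_j\|$.*

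**Proof:** Replace $c_i$ by $c$ in the optimal solution. By Fact 3(a), $c$ is the center nearest to $e$. So every $x\in V_e$ pays at least $\|c-e\|-\delta_x$, which implies $w_e\|c-e\|\le2$.

Suppose the claim fails, and delete $c_j$. By Claim 13 and the equality of types, the cost is now at most
$$1+\alpha/4+|C_j|\,\|c_j-c\|\le1+\alpha/4+w_e\|c-e\|+O(\epsilon/\alpha).$$
Opening a center at $e$ saves at least $w_e\|c-e\|-2\epsilon U$. The result costs at most $1+\alpha/2$, so $e$ is good for $C_j$ by Fact 3(b). Since $e\in C_i$, this contradicts Fact 3(a). ■

Call a set $T$ *admissible* if $|T|=|T^*|$ and $T\setminus T^*$ consists of points $a_j$ of ordinary clusters. Form $X(T,c)$ from the optimal solution by removing $c_i$ and each $c_j$ with $a_j\in T\setminus T^*$, and then inserting $c$ and the points of $T^*\setminus T$. This is again a list of $k$ centers. We bound its cost by a function that we can estimate.

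List the points of $C_i\setminus\bigcup_{e\in T^*}V_e$ as $x_1,x_2,\dots$ in decreasing order of $\delta_x$. Let $u$ be the largest index with $u\delta_{x_u}\ge\epsilon/L$, or zero if there is none. Put
$$F=\{x_1,\dots,x_u\},\qquad G=\{x_v:v>u\}\cup\bigcup_{e\in T^*}V_e.$$
Then $C_i\subseteq F\cup G$. The harmonic sum and Claim 13 give $\sum_{x\in G}\delta_x=O(\epsilon/\alpha)$.

For $a\in A\setminus Z$, let $m_a=|G\cap V_a|$ if $a\in C_i$, and $m_a=0$ otherwise. Define
$$h(c)=\mathrm{cost}(F,c)+\sum_{a\in A\setminus Z}m_a\|a-c\|,\qquad\Psi(T,c)=h(c)+\sum_{a\in T}w_a\|a-c\|,$$
and put $\Psi^*=\Psi(T^*,c_i)$.

**Claim 15** *We have $\Psi^*\le2$. For every admissible $T$ and every $c$,*
$$\mathrm{cost}(X(T,c))\le1-\Psi^*+(1+O(\epsilon/\alpha))\Psi(T,c)+O(\epsilon/\alpha).$$

**Proof:** Let $Y=F\cup\{x\in G:a(x)\in C_i\}$. Since $r_{a(x)}\le r_x+\delta_x$,
$$\Psi^*=\sum_{x\in F}r_x+\sum_{x\in Y\setminus F}r_{a(x)}\le\sum_{x\in Y}r_x+O(\epsilon/\alpha)\le2.\tag{7}$$

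Serve $x\in Y\setminus F$ from $a(x)$ when $a(x)\in T^*\setminus T$, and serve the rest of $Y$ from $c$. This costs at most
$$h(c)+\sum_{a\in T\cap T^*}w_a\|a-c\|+O(\epsilon/\alpha).$$

For $x\notin Y$, let $C_j$ be the cluster containing $a(x)$ if $x\in G$, and the cluster containing $x$ otherwise. Then $j\ne i$. The distance to $c_j$ is at most $r_x+2\delta_x$ in the first case, and is $r_x$ in the second. By (7), these distances sum to at most $1-\Psi^*+O(\epsilon/\alpha)$.

If $c_j$ was removed, send its points on to $c$. They all lie in $C_j\cup V_{a_j}$. By Claim 13, the extra cost is at most $(1+O(\epsilon/\alpha))w_{a_j}\|a_j-c\|+O(\epsilon)$. There are $O(1/\alpha)$ such indices $j$, and adding up proves the claim. ■

The next claim is related to the stable coresets of Carmel and Krauthgamer [CK25]. Let $W=|F|+\sum_am_a$.

**Claim 16** *Without knowing $C_i$, one can sample in polynomial time a nonnegatively weighted sum of distances $\hat h$ such that $h-\hat h$ is $O(\epsilon W)$-Lipschitz with probability at least $(\epsilon/L)^{O(1/\epsilon^2)}$.*

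**Proof:** Guess $|F|$ and each $m_a$ to within a factor $1+\epsilon$. Each guess is a random choice among $O(L/\epsilon)$ values, including zero. Draw $M=\lceil1/\epsilon^2\rceil$ independent points, choosing $x$ with probability $\delta_x/U$. Define $\hat h$ from the guesses, using this sample in place of $F$, with equal weights summing to the guess for $|F|$.

If $F$ is empty, correct guesses suffice. Otherwise each tuple in $F^M$ is drawn with probability at least $(\epsilon/(LU|F|))^M$. So it is enough to show that, for at least half the tuples $B\in F^M$, the function
$$\phi(c)=\mathrm{cost}(F,c)/|F|-\mathrm{cost}(B,c)/M$$
is $O(\epsilon)$-Lipschitz.

For a standard Gaussian vector $g$, we have $\|v\|=\sqrt{\pi/2}\;\mathbb E|\langle g,v\rangle|$. Let $\tau_g$ be the largest difference between the distribution functions of $\langle g,x\rangle$ over $F$ and over $B$. On the line, the derivative of $t\mapsto\mathbb E|\xi-t|$ is $2\Pr[\xi\le t]-1$ almost everywhere. Therefore
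$$|\phi(c)-\phi(c')|\le\sqrt{2\pi}\;\mathbb E_g\big[\tau_g|\langle g,c-c'\rangle|\big]\le\sqrt{2\pi\,\mathbb E_g\tau_g^2}\;\|c-c'\|.$$
For uniform $B$, the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\Pr_B[\tau_g>t]\le2e^{-2Mt^2}$. Hence $\mathbb E_B\mathbb E_g\tau_g^2\le1/M$, and Markov's inequality finishes the proof. ■

### 6.2 The Algorithm and Its Analysis

One trial runs as follows, with all guesses made at random. Choices for which a step cannot be carried out are skipped.

1. Guess the number $p$ of special clusters. If $p>0$, color each point of $Z$ independently with one of $p$ colors.
2. For each $i=1,\dots,p$:
   - Guess how many points of each type lie in the set $T_i^*$ of the $i$-th special cluster. Guess $\eta$ from a sequence of ratio 2 covering $[\alpha/(8n),1]$. Sample $\hat h$ as in Claim 16.
   - For each $q\in Q(S,\eta,\lceil12/\sqrt\alpha\rceil)$, form $T(q)$ by taking, from each type, the guessed number of points of color $i$ nearest to $q$.
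   - For each such set, minimize $\hat h(c)+\sum_{a\in T(q)}w_a\|a-c\|$ over $c$. Keep a pair $(T_i,g_i)$ whose value is within $\epsilon U$ of the overall minimum.
3. Take the Voronoi partition of the list consisting of $g_1,\dots,g_p$ and $Z\setminus\bigcup_iT_i$. If it has $k$ parts, compute a center for each and record the solution.

We repeat the trial and output the Voronoi partition of the cheapest recorded solution.

**Theorem 17** *For every $k$ and every $\alpha\in(0,1]$, the target of a $(1+\alpha)$-stable Euclidean $k$-median instance can be found in randomized time $2^{O(\alpha^{-6}\log(2/\alpha))}\,n^{O(1/\sqrt\alpha)}\cdot\mathrm{poly}$.*

**Proof:** Number the special clusters $1,\dots,p$. Apply Lemma 10 to each with $\beta=\alpha/4$, obtaining $D_i\in[\alpha/(4n),1]$ and $\sigma_i\le4D_i/\sqrt\alpha$. Call a trial *lucky* if it guesses $p$ correctly and, for every $i$:

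- all of $T_i^*$ receives color $i$;
- the guessed type counts are right, and $\eta\in(D_i/2,D_i]$; and
- the event of Claim 16 holds.

By Claims 13 and 16, a trial is lucky with probability at least $(\epsilon/L)^{O(1/\epsilon^3)}$. In a lucky trial, every set $T(q)$ is admissible.

Fix $i$, and take $q$ from Lemma 11 with $c=c_i$. Let $e\in T_i^*$ and an ordinary $a_j$ have the same type, and let $v$ be the unit vector along $e-a_j$. The point $c_i+\langle q-c_i,v\rangle v$ lies within $D_i$ of $c_i$. It is on the same side of the bisector of $e$ and $a_j$ as $q$. By Claim 14, $q$ is closer to $e$. Thus $T(q)=T_i^*$.

The pair kept by the algorithm therefore satisfies
$$\Psi(T_i,g_i)\le\Psi^*+O(\epsilon)+O(\epsilon)W\|g_i-c_i\|.$$
The triangle inequality gives $W\|g_i-c_i\|\le h(g_i)+h(c_i)\le\Psi(T_i,g_i)+\Psi^*$. Hence $\Psi(T_i,g_i)\le\Psi^*+O(\epsilon)$, and Claim 15 yields
$$\mathrm{cost}(X(T_i,g_i))\le1+O(\epsilon/\alpha)\le1+\alpha/2.$$

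By Fact 3(b), $g_i$ and the points of $T_i^*\setminus T_i$ together supply one good center for $C_i$ and one for each ordinary $C_j$ with $a_j\in T_i$. The sets $T_i$ are disjoint, since their colors differ. Every remaining ordinary cluster keeps its good center $a_j$.

The list in Step 3 thus has one good center per cluster, and by Fact 3(a) it induces the target. The cheapest recorded solution is then a $(1+\alpha)$-approximation, so the output is correct.

We run $(L/\epsilon)^{O(1/\epsilon^3)}$ trials, each examining $n^{O(1/\sqrt\alpha)}$ points $q$ per color. The inequality $L^t\le t!\,e^L$ gives the stated time. ■

## 7 Conclusions and Open Problems

Under randomized ETH, the exponent of the finite-metric algorithm of [ABS10a] can be improved by at most a constant factor. In Euclidean space with $k\le1/\alpha$, the right exponent is $\sqrt{k/\alpha}$, up to a factor $\log(1/\alpha)$. We do not know whether that factor is needed.

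For unbounded $k$, our lower bounds leave room for a Euclidean algorithm with running time $f(\alpha)\cdot\mathrm{poly}$. Does one exist? It would also be useful to extend Theorem 17 to $k$-means.
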